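# Curvature limits the convergence rate of passivity based tracking in networked Euler-Lagrange systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how far the exponential rates of the distributed tracking laws of Reyes-Báez, van der Schaft and Jayawardhana (2018) can be improved when one rate must hold for all references. The agents are fully actuated Euler-Lagrange (EL) systems on $\mathbb R^n$ with bounded, uniformly positive inertia, passivated by the Slotine-Li law with local damping. Suppose that this law uses the Christoffel matrix and that each inertia metric has holonomy $SO(n)$, $n\ge2$. We compute the worst-case rates of the three laws exactly, and show that no strictly proper linear time-invariant coupling gives a rate above that of its own open-loop dynamics or of the uncoupled nodes. We then consider identical agents joined by springs that are lossless, or have a scalar leak slower than the node dissipation. Some common choice of Coriolis matrix improves the rate given by the storage function if and only if the inertia is flat and the closed convex hull of its parallel frames contains no singular matrix. For a non-flat inertia with bounded derivatives and the Christoffel matrix, the improvement at large reference speed $V$ has exact order $V^{-2}$.

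## 1. Introduction

Teams of manipulators are usually tuned once and then asked to follow many trajectories, some slow and some fast. For such networks of Euler-Lagrange (EL) systems it matters whether a convergence rate survives a change of reference. The best rate that does so is the subject of this paper.

For a single EL system, the standard passivity based tracking law is that of Slotine and Li (1987). It keeps the Coriolis matrix in the error dynamics, which become a passive *virtual system*. Exponential stability was shown by Spong et al. (1990), and a backstepping version was given by Fossen and Berge (1997).

In the multi-agent setting, Arcak (2007) and Bai et al. (2011) join passivated agents by lossless springs, and Chung and Slotine (2009) obtain exponential synchronization by contraction analysis. Reyes-Báez et al. (2018) give each spring a *leak*, which makes it strictly passive. The total storage function is then a strict Lyapunov function, and it gives a rate that does not depend on the reference. They also study networked Slotine-Li and backstepping laws. Related work removes damping from some nodes when the inertias are constant (Koerts et al., 2017), and derives tuning rules from Lyapunov rate estimates at a set point (Chan-Zheng et al., 2022). To our knowledge, no matching upper bound on the tracking rate has been available for configuration-dependent inertia.

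There are good reasons to expect the storage function to be pessimistic. Its derivative does not see the graph, and constant masses converge exponentially even with lossless springs. In the present paper we show that curvature of the inertia removes this slack. Throughout, the agents are fully actuated, have bounded and uniformly positive inertia on $\mathbb R^n$, and use the Slotine-Li law with local damping.

- With Christoffel matrices and holonomy $SO(n)$, $n\ge2$, we bound the worst-case rate of every strictly proper linear time-invariant coupling, passive or not (Theorem 1). This gives the exact rates of the three laws (Corollary 1). In two degrees of freedom it covers every non-flat inertia.
- For identical agents whose springs are lossless, or have a scalar leak that is the slowest dissipation in the network, we characterize the inertias for which the storage-function rate can be improved (Theorem 3). Flatness is necessary but not sufficient. The agents may share any Coriolis matrix with the skew-symmetry property, even one that is nonlinear in the velocity.
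- In the same setting, with the Christoffel matrix and a non-flat inertia with bounded derivatives, the improvement at large speed $V$ has exact order $V^{-2}$ (Theorem 2).

The leak is thus more than a device for the proof. For identical non-flat agents, the spring law has no reference-independent exponential rate without it.

Several ingredients are known. Wensing and Slotine (2023) develop the correspondence between Coriolis matrices and connections. Flat inertias were studied in connection with linearization by Spong (1992) and Bedrossian and Spong (1995). In a parallel frame our closed loop has the skew-symmetric form of Morgan and Narendra (1977), and Lemma 4 is an excitation argument of their type. The rigidity in Step 3 of Theorem 3 goes back to Cartan and Schouten (1926); see also D'Atri and Nickerson (1968) and Agricola and Friedrich (2010).

Section 2 collects the tools and the control laws. Section 3 designs unfavourable references and derives the exact rates. Section 4 treats weakly dissipative springs, and Section 5 gives examples.

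## 2. Preliminaries on networked Euler-Lagrange systems

### 2.1 Graph, geometric and spectral tools

The network is a connected graph with $N\ge2$ nodes and incidence matrix $B$. For a square matrix, $\alpha(\cdot)$ is the largest real part of an eigenvalue, $\operatorname{spr}(\cdot)$ is the spectral radius, and $\sigma_{\min}(\cdot)$ is the least singular value. The letter $c$ denotes positive constants that may depend on the agents, graph and gains, but never on the reference.

An *inertia* is a smooth symmetric matrix function $M$ on $\mathbb R^n$ with $\underline m I\preceq M(q)\preceq\overline m I$, where $\underline m>0$. Revolute angles are unwrapped. An inertia is a complete Riemannian metric, so any two points are joined by a geodesic. It is *flat* if its curvature vanishes identically.

The *holonomy group* consists of the parallel transports around loops at a base point, written in an orthonormal basis. It is trivial exactly when $M$ is flat. We say that $M$ has *full holonomy* if $n\ge2$ and the group is $SO(n)$. By the Ambrose-Singer theorem, this holds as soon as the curvature operator is invertible at one point (Kobayashi and Nomizu, 1963). For $n=2$ it holds for every non-flat inertia.

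We use three standard facts about complete metrics (Petersen, 2016).

- **Bochner.** A Killing field $X$ of constant length satisfies $\operatorname{Ric}(X,X)=|\nabla X|^2$.
- **Myers.** A unit speed geodesic $\varphi$ with $\operatorname{Ric}(\varphi',\varphi')\ge k>0$ does not minimize beyond length $\pi\sqrt{(n-1)/k}$.
- **Bishop.** If $\operatorname{Ric}\succeq0$, a ball of radius $r$ has volume at most $\frac1n\int\min\{r,\ell(v)\}^n\,dv$. The integral is over the unit vectors at the centre, and $\ell(v)\in(0,\infty]$ is the length up to which the geodesic in direction $v$ minimizes.

We also use Theorem 1 of Davies and Simon (2006). If $\Psi$ is a $d\times d$ matrix with $\|\Psi\|\le1$ and $y$ is a unit vector, then
$$\operatorname{dist}(1,\operatorname{spec}\Psi)\le\cot\!\big(\tfrac{\pi}{4d}\big)\,|\Psi y-y|. \tag{1}$$

### 2.2 Agents and their frames

Agent $i$ has inertia $M_i$ and dynamics
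$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i .$$
A *Coriolis matrix* is any locally Lipschitz $C_i$ such that
$$C_i(q,v)v=\dot M_iv-\tfrac12\tfrac{\partial}{\partial q}\big(v^\top M_iv\big),\qquad C_i+C_i^\top=\dot M_i, \tag{2}$$
where $\dot M_i$ is the derivative of $M_i$ in the direction $v$. The *Christoffel matrix* $C_i^\star$, built from the Christoffel symbols, is one choice. By (2) and continuity, every choice satisfies
$$(C_i-C_i^\star)(q,\theta v)\,v=0\quad\text{for all }\theta\in\mathbb R. \tag{3}$$
In particular $C_i(q,0)=0$.

**Definition 1.** A *frame* along a motion $q_i(t)$ is an $n\times n$ solution of
$$M_i(q_i)\dot E_i+C_i(q_i,\dot q_i)E_i=0 \tag{4}$$
with $E_i^\top M_iE_i=I$ at $t=0$.

By (2), the identity $E_i^\top M_iE_i=I$ holds for all $t$. Hence $\|E_i\|\le\underline m^{-1/2}$ and $\|E_i^{-1}\|\le\overline m^{1/2}$. A frame is constant while the agent rests. For $C_i=C_i^\star$, equation (4) is parallel transport, so it does not depend on the timing of a path and is undone by retracing it.

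Symbols without an agent index denote stacked vectors and block diagonal matrices.

### 2.3 Passivity based tracking laws

Let $q_d$ be a smooth reference and $\Lambda\succeq0$ a constant matrix. Put
$$\tilde q=q-\mathbf 1\otimes q_d,\qquad v_r=\mathbf 1\otimes\dot q_d-\Lambda\tilde q,\qquad s=\dot q-v_r .$$
The Slotine-Li law $\tau=M\dot v_r+Cv_r+g-Ks+u$, with $K=\operatorname{diag}(K_i)\succ0$, gives
$$\dot{\tilde q}=-\Lambda\tilde q+s,\qquad M(q)\dot s+C(q,\dot q)s+Ks=u. \tag{5}$$
The three laws of Reyes-Báez et al. (2018) are as follows. We have added a leak parameter $\rho\ge0$ to the first.

**(L1) Node and edge law.** Here $\Lambda=\Pi=\operatorname{diag}(\Pi_i)\succ0$, $K_\zeta\succ0$, and
$$u=-\Pi\tilde q-(B\otimes K_\zeta)z,\qquad \dot z=-\rho(I\otimes K_\zeta)z+(B^\top\otimes I)s,$$
where $z=\zeta-\zeta_d$ is the spring error. Their law has $\rho=1$.

**(L2) Networked Slotine-Li law.** Here $\Lambda=(\Pi_0+B\Delta B^\top)\otimes I$ with $\Pi_0$ and $\Delta$ positive diagonal, and $u=0$.

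**(L3) Networked backstepping law.** Here $\Lambda$ is as in (L2), and $u=-\Lambda\tilde q$.

In (L1) we keep $z$ in the invariant subspace $\mathcal Z=\operatorname{Im}B^\top\otimes\mathbb R^n$, since the orthogonal component is decoupled and exerts no force. We also allow $\Pi=0$. In that case every block or term containing $\Pi$ is to be deleted below. The choice $\Pi=0$, $\rho=0$, $z=(B^\top\otimes I)q$ is the lossless design of Arcak (2007), in which $z$ is the vector of relative positions.

All these laws are *dynamic couplings*
$$\dot\xi=A\xi+Gs,\qquad u=-H\xi, \tag{6}$$
with constant matrices and $A=-R$ for some $R=R^\top\succeq0$. For (L1), take $H=G^\top$ and
$$\xi=\begin{bmatrix}\xi_1\\ \xi_2\end{bmatrix}=\begin{bmatrix}\Pi^{1/2}\tilde q\\ (I\otimes K_\zeta^{1/2})z\end{bmatrix},\quad G=\begin{bmatrix}G_1\\G_2\end{bmatrix}=\begin{bmatrix}\Pi^{1/2}\\ B^\top\otimes K_\zeta^{1/2}\end{bmatrix},\quad R=\operatorname{diag}(\Pi,\ \rho I\otimes K_\zeta).$$
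For (L2) and (L3), take $\xi=\Lambda^{1/2}\tilde q$, $G=\Lambda^{1/2}$ and $R=\Lambda$, with $H=0$ and $H=G^\top$ respectively.

Let $E$ be a frame along a solution of (5)-(6). Write $s=Ew$ and $y=(w,\xi)$. Then
$$\dot y=\mathcal A(E)y,\qquad \mathcal A(E)=\begin{bmatrix}-E^\top KE&-E^\top H\\ GE&A\end{bmatrix}. \tag{7}$$
The matrix $\mathcal A(E)$ is bounded independently of the reference. In particular, solutions exist for all $t\ge0$.

## 3. Rate limits for node and edge dynamic controllers

### 3.1 Worst-case rate problem formulation

**Definition 2.** Let $x=(s,\xi)$. The rate $\beta(q_d)$ is the supremum of the real numbers $\beta$ for which there are $\Gamma,\delta>0$ with
$$|x(t)|\le\Gamma e^{-\beta t}|x(0)|\quad\text{whenever } t\ge0 \text{ and } |x(0)|+|\tilde q(0)|\le\delta .$$
The *worst-case rates* are
$$\beta_V=\inf\{\beta(q_d):\ \sup\nolimits_t|\dot q_d(t)|\le V\},\qquad \beta_\infty=\inf_{V>0}\beta_V .$$

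Since $\Gamma$ and $\delta$ may depend on the reference, an upper bound on these rates excludes even local, non-uniform estimates. Define
$$\kappa=\min_i\ \inf_{q}\ \lambda_{\min}\big(M_i(q)^{-1}K_i\big),\qquad \beta_0=\min\{\kappa,\lambda_{\min}(R)\}.$$
As $E_iE_i^\top=M_i^{-1}$, we have $E^\top KE\succeq\kappa I$. For (L1) and (L3) this gives
$$\mathcal A(E)+\mathcal A(E)^\top\preceq-2\beta_0I, \tag{8}$$
so $\beta_\infty\ge\beta_0$. For (L2), $s$ decays at rate $\kappa$, and variation of constants gives the same inequality.

The function $\frac12|y|^2$ is the storage function of Reyes-Báez et al. (2018). Inequality (8) is their argument applied block by block, and the rates $k_3/k_2$ in their two propositions are at most $\beta_0$. Our problem is to decide whether any other argument, or any other coupling, can do better.

### 3.2 Reference design method

For a $T$-periodic reference, let $E$ be a frame along $q=\mathbf 1\otimes q_d$. The matrix $h=E(0)^{-1}E(T)$ is orthogonal, and $E(t+T)=E(t)h$. Let $\Phi$ be the transition matrix of $\dot y=\mathcal A(E(t))y$ over $[0,T]$. A bar denotes the mean over $[0,T]$.

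**Lemma 1.** Let $\Psi=\operatorname{diag}(h,I)\Phi$. Then
$$\beta(q_d)\le-T^{-1}\log\operatorname{spr}(\Psi).$$
For $T\le1$ we have $\|\Phi-e^{T\bar{\mathcal A}}\|\le cT^2$. The right side improves to $cT^3$ if $E(T-t)=E(t)$.

*Proof.* Suppose that the estimate of Definition 2 holds with exponent $\beta$. Scale an initial state by $\varepsilon\to0$. By (5) and (7), $(q_i,\dot q_i)\to(q_d,\dot q_d)$ uniformly on compact time intervals. Hence $x/\varepsilon$ tends to a solution of the periodic linear system obtained by evaluating $M$ and $C$ on the reference. That system inherits the estimate. Its monodromy matrix is similar to $\Psi$, so $\operatorname{spr}(\Psi)\le e^{-\beta T}$.

In both the Peano-Baker series of $\Phi$ and the series of $e^{T\bar{\mathcal A}}$, the term of order $j$ has norm at most $(cT)^j/j!$. The terms of order 0 and 1 agree. If $E(T-t)=E(t)$, the integrals of $\mathcal A(E(t_1))\mathcal A(E(t_2))$ over $t_1>t_2$ and over $t_1<t_2$ coincide. Each then equals $\frac12(T\bar{\mathcal A})^2$, so the terms of order 2 also agree. ∎

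The coupling enters $\bar{\mathcal A}$ off the diagonal only through $\bar E$. We therefore look for a reference on which the frame averages to zero.

Use the Christoffel matrices, and fix a base point $o\in\mathbb R^n$ and an initial frame $E_o$. Let $\mathcal E$ be the set of frames reached when all agents follow one common piecewise smooth path from $o$. Loops produce the frames $E_oh$, where $h$ ranges over a group $\mathcal H$ of block diagonal orthogonal matrices. The $i$-th blocks form the holonomy group of $M_i$. Running a loop before a path shows that $\mathcal E\mathcal H=\mathcal E$.

Let $Q=\operatorname{diag}(Q_i)$ be the orthogonal projector onto the complement of the vectors fixed by $\mathcal H$. Then $Q_i\ne0$ if $M_i$ is not flat, and $Q_i=I$ if $M_i$ has full holonomy.

**Lemma 2.** With Christoffel matrices, there is a smooth 1-periodic reference $\gamma$, depending only on the inertias, whose frame satisfies $E(1-t)=E(t)$ and $\bar EQ=0$.

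*Proof.* Let $\mathcal W$ be the linear span of $\mathcal EQ$. We claim that the convex cone generated by $\mathcal EQ$ is all of $\mathcal W$. Otherwise some nonzero linear functional $f$ on $\mathcal W$ is nonnegative on $\mathcal EQ$.

The Haar mean of $h$ over the closure of $\mathcal H$ is $I-Q$. So for each $E\in\mathcal E$, the continuous nonnegative function $h\mapsto f(EhQ)$ has mean zero, and it vanishes identically. Taking $h=I$ gives $f=0$ on $\mathcal EQ$, a contradiction.

Hence there are $E^1,\dots,E^m\in\mathcal E$ such that every element of $\mathcal W$ is a nonnegative combination of the $E^jQ$. The reference is built in three steps.

1. For $j=1,\dots,m$ in turn, follow a path from $o$ that produces $E^j$, and retrace it. Make the motion smooth by resting briefly at every corner and endpoint. Let $X\in\mathcal W$ be the time integral of $EQ$ over this motion.
2. Write $-X=\sum_jt_jE^jQ$ with $t_j\ge0$. Insert a further rest of length $t_j$ when the frame is $E^j$. The integral of $EQ$ is now zero.
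3. Append the time reversal of the whole motion, rescale the duration to 1, and extend periodically.

The last step preserves the zero integral and makes $E$ symmetric in time. ∎

### 3.3 Interconnected system rate analysis

**Theorem 1.** Consider (5) with Christoffel matrices, and let every $M_i$ have full holonomy. Then every coupling (6), of any order and with arbitrary $A$, $G$ and $H$, satisfies
$$\beta_\infty\le\min\{\kappa,\,-\alpha(A)\}.$$
Moreover, one reference $\gamma$ gives $\limsup_{T\to0}\beta(\gamma(\cdot/T))\le-\alpha(A)$ for all gains and couplings.

*Proof.* Take a periodic reference with $h=I$ and rescale its period to $T$. The matrix $\bar{\mathcal A}$ does not depend on $T$, and Lemma 1 gives $\Psi=I+T(\bar{\mathcal A}+O(T))$. By continuity of eigenvalues,
$$\beta_\infty\le\limsup_{T\to0}\beta(q_d)\le-\alpha(\bar{\mathcal A}). \tag{9}$$
For the reference of Lemma 2 we have $h=I$ and $\bar E=0$. Then $\bar{\mathcal A}$ is block diagonal with $A$ as one block. This proves both assertions about $A$.

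For the bound $\kappa$, fix an agent $i$ and any base point $o$, and put $\kappa_o=\lambda_{\min}(M_i(o)^{-1}K_i)$. Let $e$ be an eigenvector of $E_o^\top KE_o$ for $\kappa_o$, supported in block $i$. Full holonomy provides a loop whose element $h_*\in\mathcal H$ satisfies $h_*e=-e$.

Consider the reference that rests at $o$ for a time $\theta$, runs this loop, rests for $\theta$ again, and retraces the loop. It has $h=I$. As $\theta\to\infty$, its mean matrix tends to $\frac12[\mathcal A(E_o)+\mathcal A(E_oh_*)]$. Now
$$\mathcal A(E_o)\begin{bmatrix}e\\0\end{bmatrix}=\begin{bmatrix}-\kappa_oe\\GE_oe\end{bmatrix},\qquad \mathcal A(E_oh_*)\begin{bmatrix}e\\0\end{bmatrix}=\begin{bmatrix}-\kappa_oe\\-GE_oe\end{bmatrix}.$$
The limit therefore has the eigenvalue $-\kappa_o$, and (9) gives $\beta_\infty\le\kappa_o$. Take the infimum over $i$ and $o$. ∎

Combining this with $\beta_\infty\ge\beta_0$ gives the exact rates.

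**Corollary 1.** With Christoffel matrices and full holonomy of every agent,
$$\beta_\infty=\begin{cases}\min\{\kappa,\ \lambda_{\min}(\Pi),\ \rho\lambda_{\min}(K_\zeta)\}&\text{for (L1)},\\ \min\{\kappa,\ \lambda_{\min}(\Pi_0+B\Delta B^\top)\}&\text{for (L2) and (L3)}.\end{cases}$$

**Remark 1.** Under these hypotheses we note the following.

- The worst-case rate of (L1) is the same on every graph. For $\Pi\succ0$ it is at most the rate $\min\{\kappa,\lambda_{\min}(\Pi)\}$ that the agents achieve without communicating.
- The backstepping term of (L3) does not improve the worst-case rate of (L2).
- A coupling (6) that contains a true integrator has $\alpha(A)\ge0$, and so has no positive reference-independent rate.

## 4. Synchronized tracking with weakly dissipative springs

In this section we drop the holonomy hypothesis and study (L1) when the springs are the slowest part of the network.

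**Assumption 1.** The matrix $\rho K_\zeta$ equals $\beta_0I$, and $\mu:=\min\{\kappa,\lambda_{\min}(\Pi)\}-\beta_0>0$.

Lossless springs satisfy this assumption for all gains, with $\beta_0=0$. We call the agents *identical* if they share an inertia $M_0$ and a Coriolis matrix $C_0$. Their gains may differ. Along a reference we then take $E=I_N\otimes E_0$.

Note that $G_2^\top$ maps $\mathcal Z=\operatorname{Im}G_2$ bijectively onto $\operatorname{Im}B\otimes\mathbb R^n$.

### 4.1 Speed dependent rates

**Lemma 3.** Consider (L1) for identical agents under Assumption 1. There is $T_0>0$ such that every reference with a period $T\le T_0$ satisfies
$$\beta(q_d)\le\beta_0+c\big(\sigma_{\min}(\bar E_0)+T\big).$$
If $E_0(T-t)=E_0(t)$, the last term may be replaced by $T^2$.

*Proof.* Put $\sigma=\sigma_{\min}(\bar E_0)$ and choose a unit vector $p$ with $|\bar E_0^\top p|=\sigma$. Choose a unit vector $\xi_2\in\mathcal Z$ with $G_2^\top\xi_2=b\otimes p$ for some $b\in\operatorname{Im}B$. Then $|b|\le\|G_2\|$. The unit vector $y_0=(0,0,\xi_2)$ satisfies
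$$|(\bar{\mathcal A}+\beta_0I)y_0|=|b\otimes\bar E_0^\top p|\le c\sigma .$$

By (8), the matrices $e^{t(\bar{\mathcal A}+\beta_0I)}$, $t\ge0$, and $\hat\Psi=e^{\beta_0T}\Psi$ are contractions. Hence $|e^{T(\bar{\mathcal A}+\beta_0I)}y_0-y_0|\le cT\sigma$. The orthogonal matrix $\operatorname{diag}(h,I)$ fixes $y_0$, so Lemma 1 gives
$$|\hat\Psi y_0-y_0|\le cT(\sigma+T).$$

By (1), $\operatorname{spr}(\hat\Psi)\ge1-cT(\sigma+T)$. Since $\sigma\le\underline m^{-1/2}$, the right side is at least $\frac12$ when $T_0$ is small. Taking logarithms and applying Lemma 1 proves the claim. In the symmetric case, use the $cT^3$ estimate instead. ∎

**Lemma 4.** Consider (5) and (L1) under Assumption 1, with any continuous block diagonal $C(t)$ such that $C+C^\top=\dot M$. A solution satisfies
$$|x(t)|\le c\,e^{-(\beta_0+\eta)t}|x(0)|,\qquad t\ge0, \tag{10}$$
in each of the following cases.

(i) The blocks of a frame along it stay in a compact convex set $\mathcal F$ of invertible matrices. Then $\eta>0$ depends only on $\mathcal F$ and the network data.

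(ii) $\|C(t)\|\le\nu$ along it, with $\nu\ge1$. Then $\eta\ge1/(c\nu^2)$.

*Proof.* Multiply $s$, $w$ and $\xi$ by $e^{\beta_0t}$ and keep their names. By (7),
$$\tfrac{d}{dt}|y|^2\le-2\mu\big(|w|^2+|\xi_1|^2\big),\qquad\dot\xi_2=G_2Ew .$$
Fix a window $[t_0,t_0+3]$, and let $D^2$ be the integral of $|w|^2+|\xi_1|^2$ over it. Choose $t_1\in[t_0,t_0+1]$ and $t_2\in[t_0+2,t_0+3]$ at which the integrand is at most $D^2$. By the Cauchy-Schwarz inequality, $|\xi_2(t)-\xi_2(t_1)|\le cD$ on the window.

In case (i), integrate
$$\dot w=(\beta_0I-E^\top KE)w-E^\top G_1^\top\xi_1-E^\top G_2^\top\xi_2$$
over $[t_1,t_2]$. This gives $|\tilde E^\top G_2^\top\xi_2(t_1)|\le cD$, where $\tilde E$ is the mean of $E$ on that interval. The blocks of $\tilde E$ lie in $\mathcal F$, so they have uniformly bounded inverses. Thus $|\xi_2(t_1)|\le LD$ for a constant $L$.

In case (ii), integrate instead
$$\tfrac{d}{dt}(Ms)=(C^\top+\beta_0M-K)s-G_1^\top\xi_1-G_2^\top\xi_2 .$$
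This gives $|\xi_2(t_1)|\le LD$ with $L=c\nu$.

In both cases,
$$|y(t_0+3)|^2\le|y(t_1)|^2\le(1+L^2)D^2\le\frac{1+L^2}{2\mu}\Big(|y(t_0)|^2-|y(t_0+3)|^2\Big).$$
Iterating over windows gives (10) with $\eta=\frac16\log\big(1+2\mu/(1+L^2)\big)$. ∎

**Theorem 2.** Consider (L1) for identical agents with the Christoffel matrix, under Assumption 1. If $M_0$ is not flat and has bounded first derivatives, there are $c_1,c_2>0$ such that
$$\beta_0+\frac{c_1}{V^2}\le\beta_V\le\beta_0+\frac{c_2}{V^2}$$
for all sufficiently large $V$.

*Proof.* Let $|\dot q_d|\le V$. By (8), a solution with small initial error has $|\dot q_i|\le V+1$ for all time. Hence $\|C\|\le c(V+1)$ along it, and Lemma 4(ii) gives the lower bound.

For the upper bound, take $q_d=\gamma(\cdot/T)$ with $\gamma$ from Lemma 2 and $T=\max|\dot\gamma|/V$. Since $M_0$ is not flat, $Q\neq0$, so $\bar EQ=0$ makes $\bar E_0$ singular. The frame is symmetric in time, and Lemma 3 gives $\beta(q_d)\le\beta_0+cT^2$. ∎

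### 4.2 Reference independent rates

For $n\ge3$ the Coriolis matrix is not unique, and one might hope to choose it so as to cancel the effect of curvature. The next result excludes this and identifies the inertias that escape the limit.

**Theorem 3.** Consider (L1) for identical agents under Assumption 1. The following are equivalent.

(a) $\beta_\infty>\beta_0$ for some Coriolis matrix $C_0$.

(b) $M_0=J^\top J$, where $J$ is the Jacobian of a smooth map $\psi:\mathbb R^n\to\mathbb R^n$, and the closed convex hull of $\{J(q)^{-1}:q\in\mathbb R^n\}$ contains no singular matrix.

(c) With the Christoffel matrix, (10) holds for fixed $c,\eta>0$, all references and all initial states.

The first half of (b) says that $M_0$ is flat. Condition (b) involves neither the graph nor the gains.

*Proof.* Clearly (c) implies (a). Under (b) we have $C_0^\star=J^\top\dot J$, so $E_i=J(q_i)^{-1}$ is a frame along every motion. Lemma 4(i) then gives (c). It remains to derive (b) from (a).

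*Step 1: fast loops nearly restore the frame.* By (a) and Lemma 3, there is $\varepsilon>0$ such that
$$\sigma_{\min}(\bar E_0)\ge\varepsilon\quad\text{for every reference with a period }T\le\varepsilon. \tag{11}$$
The period need not be minimal. Let $h_0=E_0(0)^{-1}E_0(T)$ and $m=\lfloor\varepsilon/T\rfloor$. The mean of $E_0$ over $m$ periods is $Y=\bar E_0\,\frac1m\sum_{j=0}^{m-1}h_0^j$, and
$$Y(h_0-I)=\tfrac1m\bar E_0(h_0^m-I).$$
Applying (11) to the period $mT$ gives $\varepsilon\|h_0-I\|\le2\underline m^{-1/2}/m$. Therefore
$$\|h_0-I\|\le cT. \tag{12}$$

*Step 2: a limiting frame field.* Fix a smooth nondecreasing $\chi:[0,1]\to[0,1]$ that equals 0 near 0 and 1 near 1. For a geodesic segment $\varphi:[0,1]\to\mathbb R^n$ and $k\in\mathbb N$, consider the motion $q(t)=\varphi(\chi(kt))$, $0\le t\le1/k$. Let $P_k(\varphi)$ be the transition matrix of (4) along it. This matrix is an isometry between the tangent spaces at the endpoints.

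The vector $\varphi'(\chi(kt))$ is parallel along the motion, and $\dot q$ is a multiple of it. By (3), it solves (4) for $C_0$ as well as for $C_0^\star$. Hence
$$P_k(\varphi)\varphi'(0)=\varphi'(1).$$

Fix a free ultrafilter on $\mathbb N$, and let $P(\varphi)$ be the limit of the bounded sequence $P_k(\varphi)$ along it. The ultrafilter serves only to take limits for all segments at once. Running the sides of a closed geodesic polygon in this way gives a smooth reference with period $O(1/k)$. By (12), the product of the matrices $P$ around any such polygon is the identity.

Choose $F_o$ with $F_o^\top M_0(o)F_o=I$. Set $F(q)=P(\varphi)F_o$, where $\varphi$ is any geodesic from $o$ to $q$. The polygon property shows that $F$ is well defined and that $P(\varphi)=F(\varphi(1))F(\varphi(0))^{-1}$ for every segment. Put $J=F^{-1}$. Then $M_0=J^\top J$. Applying $P(\varphi)\varphi'(0)=\varphi'(1)$ to subsegments shows that
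$$J(\varphi(t))\,\varphi'(t)\ \text{ is constant along every geodesic }\varphi. \tag{13}$$

To see that $J$ is smooth near a point $q_*$, take $p_1,\dots,p_n$ in a geodesically convex normal neighbourhood of $q_*$ such that the vectors $\exp_{q_*}^{-1}(p_j)$ are linearly independent. For $q$ near $q_*$, (13) gives
$$J(q)\exp_q^{-1}(p_j)=-J(p_j)\exp_{p_j}^{-1}(q),\qquad j=1,\dots,n .$$
These equations express $J(q)$ as a smooth function of $q$.

*Step 3: flatness.* For $a\in\mathbb R^n$, let $X_a=Fa$. This field has constant length. By (13), its inner product $a^\top J\varphi'$ with the velocity of a geodesic is constant, so it is a Killing field. Bochner's identity gives
$$\operatorname{Ric}(X_a,X_a)=|\nabla X_a|^2. \tag{14}$$
Every tangent vector is a value of some $X_a$, so $\operatorname{Ric}\succeq0$. By (13), every geodesic is an integral curve of some $X_a$. The flow of $X_a$ preserves both the metric and $X_a$, so $\operatorname{Ric}(\varphi',\varphi')$ is constant along each geodesic.

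Suppose that $\operatorname{Ric}\ne0$ at some point. Then $\operatorname{Ric}(v,v)>0$ for almost every unit vector $v$ there, and Myers' estimate gives $\ell(v)<\infty$ for these $v$. By Bishop's inequality and dominated convergence, the ball of radius $r$ about this point has volume $o(r^n)$ as $r\to\infty$. But this ball contains a Euclidean ball of radius $r/\sqrt{\overline m}$, and the volume density is at least $\underline m^{n/2}$. This is a contradiction.

Thus $\operatorname{Ric}=0$, and (14) shows that every $X_a$ is parallel. The dual one-forms $a^\top J\,dq$ are then closed. Hence $J$ is the Jacobian of a smooth map $\psi$.

*Step 4: the convex hull.* Take points $p_1,\dots,p_l$ and convex weights $\theta_1,\dots,\theta_l$. For large $k$, run a closed geodesic polygon through $o,p_1,\dots,p_l$ as in Step 2, and rest at $p_j$ for a time $\theta_j(\varepsilon-(l+1)/k)$. This reference has period $\varepsilon$.

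Start the frame at $F_o$. Along the ultrafilter, its mean tends to $\sum_j\theta_jF(p_j)$. By (11), this matrix has least singular value at least $\varepsilon$. The bound passes to the closed convex hull, which proves (b). ∎

The next result shows that the obstruction comes from retaining a Coriolis matrix in the virtual system, and not from passivity itself. The construction uses the familiar normalized quasi-velocities; compare Jain and Rodriguez (1995).

**Proposition 1.** Consider (L1) under Assumption 1, with arbitrary and possibly different inertias. Add to $\tau_i$ the local term $(C_i-\hat C_i)s_i$, where $\hat C_i=M_i^{1/2}\frac{d}{dt}\big(M_i^{1/2}\big)$. Then the storage function and its dissipation identity are unchanged, and (10) holds for fixed $c,\eta>0$, all references and all initial states.

*Proof.* The added term replaces $C$ by $\hat C$ in (5), and $\hat C+\hat C^\top=\dot M$. The matrices $E_i=M_i(q_i)^{-1/2}$ solve (4) for $\hat C_i$. They lie in the compact convex set $\{X=X^\top:\overline m^{-1/2}I\preceq X\preceq\underline m^{-1/2}I\}$, so Lemma 4(i) applies. ∎

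In general $\hat C_i$ violates the first identity in (2). The modified law therefore cancels part of the Coriolis force, which the Slotine-Li law avoids doing.

## 5. Examples

**One degree of freedom.** For $n=1$, condition (b) holds with $J=\sqrt{M_0}$. It also holds for every constant inertia. For identical agents of either kind, lossless springs already give a reference-independent rate. The simulation of Reyes-Báez et al. (2018) has $n=1$, so it cannot display the effect of curvature.

**Planar two-link arms.** With shoulder angle $\phi$ and elbow angle $\theta$, the inertia is
$$M_0=\begin{bmatrix}a_1+a_2+2a_3\cos\theta&a_2+a_3\cos\theta\\a_2+a_3\cos\theta&a_2\end{bmatrix},\qquad a_1,a_2>0,\quad a_1a_2>a_3^2 .$$
Its Gaussian curvature is
$$\frac{a_3(a_1a_2-a_3^2)\cos\theta}{(a_1a_2-a_3^2\cos^2\theta)^2}.$$
Every arm with $a_3\neq0$ thus has full holonomy. With lossless springs, identical arms have $\beta_\infty>0$ if $a_3=0$, and $\beta_\infty=0$ for any other $a_3$, however small.

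The order $V^{-2}$ already appears at constant velocity. Take two arms with $a_3>0$ and one edge, and let $\Pi=0$, $\rho=0$, $K_i=kI$ and $K_\zeta=k_\zeta I$. Along $(\phi,\theta)=(Vt,\pi/2)$, the linearized relative position satisfies
$$M_0\ddot z+\begin{bmatrix}k&-a_3V\\a_3V&k\end{bmatrix}\dot z+2k_\zeta z=0 .$$
The characteristic polynomial is
$$a_1a_2\lambda^4+(a_1+2a_2)\lambda^2(k\lambda+2k_\zeta)+(k\lambda+2k_\zeta)^2+a_3^2V^2\lambda^2 .$$
Substituting $\lambda=\omega/(a_3V)$ and expanding about the simple roots $\omega=\pm2\mathrm ik_\zeta$ gives
$$\lambda=\pm\frac{2\mathrm ik_\zeta}{a_3V}-\frac{2kk_\zeta}{a_3^2V^2}+O(V^{-3}).$$
This is classical gyroscopic precession: the spring mainly rotates the synchronization error and hardly reduces it.

**Flatness is not sufficient.** On $\mathbb R^2$, let $\psi$ rotate $q$ through a smooth angle $\vartheta(|q|)$, with $\vartheta=\pi$ near the origin and $\vartheta=0$ for $|q|\ge1$. Then $M_0=J^\top J$ is a flat inertia, equal to $I$ outside the unit disc. Since $J$ takes both values $I$ and $-I$, the convex hull in (b) contains the zero matrix. Any other admissible $J$ differs from this one by a constant orthogonal factor. Hence (b) fails, and lossless springs give $\beta_\infty=0$.

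## 6. Conclusions

We have shown that, with Christoffel matrices and full holonomy, the block-by-block energy estimate gives the exact worst-case rate of the three tracking laws of Reyes-Báez et al. (2018). For identical agents with weakly dissipative springs, this rate can be improved exactly when the inertia is flat and satisfies a convex hull condition. For identical non-flat agents with bounded inertia derivatives and the Christoffel matrix, the improvement decays as $V^{-2}$.

These limits concern the Slotine-Li virtual system. Proposition 1 shows that a partial cancellation of the Coriolis force avoids the limit for weak springs. The exact rate for non-identical agents without full holonomy remains open.

## References

Agricola, I. and Friedrich, T. (2010). A note on flat metric connections with antisymmetric torsion. *Differential Geometry and its Applications*, 28. arXiv:0911.1602.

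Arcak, M. (2007). Passivity as a design tool for group coordination. *IEEE Transactions on Automatic Control*, 52(8), 1380–1390.

Bai, H., Arcak, M., and Wen, J. (2011). *Cooperative Control Design: A Systematic, Passivity-Based Approach*. Springer.

Bedrossian, N.S. and Spong, M.W. (1995). Feedback linearization of robot manipulators and Riemannian curvature. *Journal of Robotic Systems*, 12(8), 541–552.

Cartan, É. and Schouten, J.A. (1926). On Riemannian manifolds admitting an absolute parallelism. *Proc. Amsterdam*, 29, 933–946.

Chan-Zheng, C., Muñoz-Arias, M., and Scherpen, J.M.A. (2022). Tuning rules for passivity-based integral control for a class of mechanical systems. arXiv:2203.13157.

Chung, S.J. and Slotine, J.J.E. (2009). Cooperative robot control and concurrent synchronization of Lagrangian systems. *IEEE Transactions on Robotics*, 25(3), 686–700.

D'Atri, J.E. and Nickerson, H.K. (1968). The existence of special orthonormal frames. *Journal of Differential Geometry*, 2, 393–409.

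Davies, E.B. and Simon, B. (2006). Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. *Journal of Approximation Theory*, 141. arXiv:math/0603098.

Fossen, T.I. and Berge, S.P. (1997). Nonlinear vectorial backstepping design for global exponential tracking of marine vessels in the presence of actuator dynamics. In *Proc. 36th IEEE Conference on Decision and Control*, 4237–4242.

Jain, A. and Rodriguez, G. (1995). Diagonalized Lagrangian robot dynamics. *IEEE Transactions on Robotics and Automation*, 11, 571–584.

Kobayashi, S. and Nomizu, K. (1963). *Foundations of Differential Geometry*, volume I. Interscience.

Koerts, F., Bürger, M., van der Schaft, A., and De Persis, C. (2017). Topological and graph-coloring conditions on the parameter-independent stability of second-order networked systems. arXiv:1709.02629.

Morgan, A.P. and Narendra, K.S. (1977). On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$. *SIAM Journal on Control and Optimization*, 15(1), 163–176.

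Petersen, P. (2016). *Riemannian Geometry*, 3rd edition. Springer.

Reyes-Báez, R., van der Schaft, A., and Jayawardhana, B. (2018). Passivity based distributed tracking control of networked Euler-Lagrange systems. arXiv:1805.05873.

Slotine, J.J.E. and Li, W. (1987). On the adaptive control of robot manipulators. *International Journal of Robotics Research*, 6(3), 49–59.

Spong, M.W. (1992). Remarks on robot dynamics: canonical transformations and Riemannian geometry. In *Proc. IEEE International Conference on Robotics and Automation*.

Spong, M.W., Ortega, R., and Kelly, R. (1990). Comments on "Adaptive manipulator control: a case study". *IEEE Transactions on Automatic Control*, 35(6), 761–762.

Wensing, P.M. and Slotine, J.J.E. (2023). Coriolis factorizations and their connections to Riemannian geometry. arXiv:2312.14425.
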